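# Lower bounds for exact interpolation by neural networks without training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Llanas and Sainz gave a closed expression for a sigmoidal network with $n+1$ neurons that interpolates $n+1$ samples with any prescribed accuracy. They asked whether an exact interpolant can also be obtained without training. We determine the cost of exactness for one hidden layer with the Gaussian sigmoid (the error function). Consider any formula, valid on an open set of data in a fixed dimension, that computes the weights by algebraic operations, exponentials, logarithms and evaluations of the activation function. It needs at least $n+1$ neurons. If it has $2^{o(n)}$ neurons, it needs $(1/2-o(1))n^2$ evaluations, and the constant $1/2$ is sharp. If no evaluation depends on the data, the least number of neurons is $2^{\Theta(n)}$. The choice of activation matters: for the logistic sigmoid, $n+1$ neurons and $n+1$ evaluations suffice.

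*Keywords:* Neural networks; Exact interpolation; Closed formulas; Lower bounds

## 1. Introduction

Suppose that we are given samples

$$(\mathbf x_0,f_0),(\mathbf x_1,f_1),\dots,(\mathbf x_n,f_n),\qquad n\ge1, \tag{1}$$

with distinct nodes $\mathbf x_i\in\mathbb R^d$ and real values $f_i$. Let $\sigma$ be a sigmoid, that is, a function with limits $0$ at $-\infty$ and $1$ at $+\infty$. A network with $m$ neurons,

$$N(\mathbf x)=\sum_{j=1}^m c_j\,\sigma(\mathbf w_j\cdot\mathbf x+b_j), \tag{2}$$

is an *exact interpolant* of (1) if $N(\mathbf x_i)=f_i$ for every $i$.

The known results can be grouped by the way in which they obtain the weights.

- One can fix $\mathbf w_j$ and $b_j$, compute the matrix $(\sigma(\mathbf w_j\cdot\mathbf x_i+b_j))$ and solve a linear system. This gives exact interpolants with $n+1$ neurons [12, Theorem 5.1]. The ei-nets of Llanas and Sainz [8] are of this kind. For approximation by exact interpolants, see [4].
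- Fewer neurons suffice if nonlinear equations may be solved. For a continuous sigmoid with a nonzero derivative somewhere, Sontag [15] reaches any accuracy with about $n/2$ neurons. For analytic sigmoids and generic nodes, Madden and Thrampoulidis [10] obtain exact interpolants, defined implicitly, with about $2n/d$ neurons. The lower bounds for smooth activations in these papers come from counting parameters.
- The ai-nets of [8] have $n+1$ neurons and reach any prescribed accuracy for every nondecreasing sigmoid. Once the nodes are ordered along a direction and a steepness is chosen, the weights are rational functions of the data. No matrix is formed, but the interpolation is only approximate.

Problem I of [8] asks whether training can also be avoided for exact interpolation. The reason given there is the cost of the dense linear system. We study the following quantitative form of the question.

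**Problem.** *How many neurons, and how many evaluations of $\sigma$, does a closed formula for an exact interpolant need?*

We treat the Gaussian sigmoid

$$\Phi(t)=\frac1{\sqrt\pi}\int_{-\infty}^t e^{-\tau^2}\,d\tau .$$

Constants, algebraic operations, exponentials and logarithms are free, so solving a linear system costs nothing. The formula only has to work on some open set of data. Put

$$\kappa=2\quad\text{if } d=1,\qquad \kappa=2(d+1)\quad\text{if } d\ge2,$$

and $a_+=\max(a,0)$. Our main result (Theorem 3) is that a formula with $m$ neurons and $s$ evaluations of $\Phi$ satisfies $m\ge n+1$ and

$$s\ \ge\ \tfrac12\bigl(n+1-\kappa\log_2(2m)\bigr)_+^2-13(d+1)^2(n+1)^{3/2}. \tag{3}$$

A symmetric variant of the ei-net has $m=n+1$ and $s=n(n+1)/2$. In a fixed dimension it is therefore optimal in $m$, and asymptotically optimal in $s$ among all formulas with subexponentially many neurons. With exponentially many neurons the evaluations can be avoided altogether. We know of no earlier lower bound for Problem I.

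The proof draws on two areas.

- *Differential algebra.* We use the method of Ax [2] and Rosenlicht [13] to show that $\Phi$ satisfies no unexpected identities. Lemma 2 belongs with the structure theorems for error functions in [5,14], and is included to make the proof complete.
- *Discrete tomography.* Neurons that cancel at the nodes correspond to signed point sets whose projections vanish. The cube construction, attributed to Lorentz [9] in [1] and also used for ridge functions [3], underlies Theorem 1(b). Matoušek, Přívětivý and Škovroň [11] proved that different planar sets with equal projections in $k$ generic directions have $2^{\Omega(k/\log k)}$ points. Lemmas 3 and 4 are estimates of this kind, in which the relevant directions may vary from point to point.

The constant $1/2$ comes from Lemma 6, which bounds from below the union of $k$ affine images of a generic set. Related counts, for many copies of a fixed pattern, are in [7].

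Section 2 defines closed formulas and gives the upper bounds. Section 3 deals with the values of $\Phi$, and Section 4 with affine functions at generic nodes. Section 5 proves the lower bounds, including a version for arbitrary procedures that know $\sigma$ only through its values. Section 6 states what remains open.

## 2. Existence of closed formulas for exact interpolants

Let $U\subset\mathbb R^{(d+1)(n+1)}$ be a nonempty connected open set of data (1). By *analytic* we mean real analytic on $U$, with complex values. The analytic functions form an integral domain, and we work in its field of fractions. Let $K_0$ be the subfield generated over $\mathbb C$ by the coordinates of the data. Recall that $\Phi$ extends to an entire function.

A *closed formula* is a finite sequence $g_1,\dots,g_T$ of analytic functions such that, with $K_r=K_{r-1}(g_r)$, each step is of one of these types:

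1. $g_r$ is algebraic over $K_{r-1}$;
2. $g_r=e^v$ or $e^{g_r}=v$, for some analytic $v\in K_{r-1}$;
3. $g_r=\Phi(v)$, for some analytic $v\in K_{r-1}$.

A step of the third type is an *evaluation*, with *argument* $v$. Values of $\Phi$ at points that do not depend on the data belong to $\mathbb C$, so they require no evaluation.

The formula *interpolates with $m$ neurons* if there are real-valued analytic weights in $K_T$ for which (2), with $\sigma=\Phi$, is an exact interpolant at every point of $U$.

**Theorem 1.** *Let $\sigma$ be a sigmoid.*

(a) *If $\sigma(-t)=1-\sigma(t)$, every problem (1) has an exact interpolant with $n+1$ neurons whose weights are obtained by rational operations and $n(n+1)/2$ evaluations of $\sigma$.*

(b) *Suppose that any $d+1$ or fewer nodes are affinely independent, which is automatic for $d=1$. Then there is an exact interpolant with $(n+1)2^{\lceil n/d\rceil}$ neurons whose weights are rational functions of the data.*

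*For $\sigma=\Phi$, both constructions are closed formulas on a neighbourhood of the given data.*

**Proof.** (a) Choose $\mathbf w$ so that the numbers $t_i=\mathbf w\cdot\mathbf x_i$ are distinct, and label the nodes so that $t_0<\dots<t_n$. As $A\to\infty$, the matrix $(\sigma(A(t_j-t_i)))$ tends to a triangular matrix with diagonal entries $1/2$. Fix $A$ for which it is invertible. It stays invertible for nearby nodes, and it is determined by its entries above the diagonal. Cramer's rule gives the outer weights.

(b) Put $p=\lceil n/d\rceil$. For each $i$, divide the other nodes into $p$ groups of at most $d$ nodes. Let $\ell_{ig}$ be an affine function that vanishes on group $g$ and equals $1$ at $\mathbf x_i$. If we take its coefficient vector of least norm, the coefficients are rational in the nodes. The number

$$\Delta=\sum_{r=0}^p(-1)^r\binom pr\sigma(A-2Ar)$$

tends to $1$ as $A\to\infty$. Fix $A$ with $\Delta\ne0$ and define

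$$N(\mathbf x)=\frac1\Delta\sum_{i=0}^n f_i\sum_{J\subset\{1,\dots,p\}}(-1)^{|J|}\,\sigma\Bigl(A-2A\sum_{g\in J}\ell_{ig}(\mathbf x)\Bigr).$$

The inner sum equals $\Delta$ at $\mathbf x_i$. At any other node some $\ell_{ig}$ vanishes, so the terms cancel in pairs. □

**Notes**

1. A program with a bounded number of steps and comparisons follows a single branch on some open set. Sorting the nodes, or taking maxima and absolute values, therefore does not escape our lower bounds.

2. For the logistic sigmoid, put $y_i=e^{t_i}=\sigma(t_i)/(1-\sigma(t_i))$. Then
$$\sigma(t_i-\ln(j+1))=\frac{y_i}{y_i+j+1}\qquad(0\le i,j\le n).$$
This is a Cauchy matrix with rescaled rows, so it is invertible. By this standard observation, $n+1$ neurons and $n+1$ evaluations suffice. Hence (3) cannot hold for every sigmoid.

3. For equally spaced nodes on the line, the matrix in (a) can be made independent of the data. It is therefore essential that the nodes range over an open set.

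## 3. Independence of the values of the Gaussian sigmoid

Put $E=\Phi-\frac12$. This function is odd, and $E'(t)=\pi^{-1/2}e^{-t^2}$.

Let $K$ be the field of a closed formula, and suppose that $K$ is stable under the partial derivatives $\partial$ with respect to the coordinates of the data. Since $U$ is connected, the elements annihilated by every $\partial$ are those of $\mathbb C$.

Let $\Omega$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb C$. In it, $\mathrm dy$ is a multiple of $\mathrm dz$ if and only if $y$ is algebraic over $\mathbb C(z)$. Each $\partial$ defines a contraction and a Lie derivative (see [2,13]), given by

$$\iota_\partial(h\,\mathrm dg)=h\,\partial g,\qquad \mathcal L_\partial(h\,\mathrm dg)=(\partial h)\,\mathrm dg+h\,\mathrm d(\partial g).$$

We call a form *flat* if all the maps $\iota_\partial$ and $\mathcal L_\partial$ annihilate it.

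**Lemma 1** (cf. Ax [2], Rosenlicht [13]).

(a) *Flat forms that are linearly independent over $\mathbb C$ are linearly independent over $K$.*

(b) *If $y,z\in K$, $y\neq0$ and $\mathrm dy/y=\mathrm dz$, then $z\in\mathbb C$.*

**Proof.** (a) Take a shortest relation over $K$, with one coefficient equal to $1$. Applying $\mathcal L_\partial$ gives a shorter relation, which must be trivial. So all the coefficients lie in $\mathbb C$.

(b) Otherwise $y$ is algebraic, of some degree $\nu$, over the rational function field $\mathbb C(z)$, and $dy/dz=y$. Its norm $Y$ is then a nonzero rational function with $Y'=\nu Y$, which is impossible. □

**Lemma 2.** *Let $K$ be the field of any closed formula, and let $Q$ be the set of arguments of its evaluations. If $u\in K\setminus\mathbb C$ is analytic and $E(u)$ is algebraic over $K$, then $u\in Q\cup(-Q)$.*

**Proof.** Suppose that $u\notin Q\cup(-Q)$. An evaluation whose argument lies in $\mathbb C$, or equals an earlier argument up to sign, is also an algebraic step. We may thus assume that the elements of $Q\cup\{u\}$ are outside $\mathbb C$ and distinct up to sign.

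Append the algebraic step $E(u)$ and the exponentials $y_v=E'(v)$ for $v\in Q\cup\{u\}$. By induction on the steps, the enlarged field $K$ is stable under every $\partial$.

Let $\Theta$ be the $\mathbb C$-span of the forms $\mathrm dy/y-\mathrm dz$, where $y,z\in K$, $y\neq0$, and $\partial y=y\,\partial z$ for all $\partial$. These forms are closed and flat. For $v\in Q\cup\{u\}$ define

$$\theta_v=\frac{\mathrm dy_v}{y_v}+2v\,\mathrm dv\in\Theta,\qquad \eta_v=\mathrm dE(v)-y_v\,\mathrm dv-E(v)\,\theta_v .$$

We have $\iota_\partial\eta_v=0$, and

$$\mathcal L_\partial\eta_v=(\partial v)\,\mathrm dy_v+2vy_v(\partial v)\,\mathrm dv-y_v(\partial v)\,\theta_v=0 .$$

So $\eta_v$ is flat. Its exterior derivative is

$$\mathrm d\eta_v=-\mathrm dy_v\wedge\mathrm dv-\mathrm dE(v)\wedge\theta_v=\theta_v\wedge\eta_v. \tag{4}$$

By induction on the steps, $\Omega$ is spanned over $K$ by the differentials of the coordinates, by $\Theta$, and by the $\eta_v$ with $v\in Q$. Express $\eta_u$ in this way. The contractions show that the differentials of the coordinates do not occur. By Lemma 1(a), the forms $\eta_v$ with $v\in Q\cup\{u\}$ are then dependent over $\mathbb C$ modulo $\Theta$.

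Choose a shortest relation

$$\sum_{a=1}^q\beta_a\eta_a=\omega\in\Theta,\qquad \beta_a\in\mathbb C\setminus\{0\}, \tag{5}$$

where the index $a$ stands for an argument $v_a$. Differentiate (5) using (4), and subtract the exterior product of $\theta_1$ with (5). This gives

$$\sum_{a=2}^q\beta_a(\theta_a-\theta_1)\wedge\eta_a+\theta_1\wedge\omega=0 .$$

By minimality and Lemma 1(a), a $\mathbb C$-basis of $\Theta$ together with $\eta_2,\dots,\eta_q$ is independent over $K$. Hence $\theta_a=\theta_1$ for all $a$, and $\theta_1\wedge\omega=0$.

Lemma 1(b) now gives $v_a^2=v_1^2+\gamma_a$ with $\gamma_a\in\mathbb C$, so that $y_a=e^{-\gamma_a}y_1$. For $a\ge2$ we have $\gamma_a\ne0$, because $v_a\ne\pm v_1$. Lemma 1(b) also gives $\theta_1\ne0$, so $\omega=c\,\theta_1$ with $c\in\mathbb C$. If we put

$$R=\frac1{y_1}\Bigl(c+\sum_{a=1}^q\beta_aE(v_a)\Bigr),$$

then (5) becomes

$$\mathrm dR-2v_1R\,\mathrm dv_1=\Bigl(\beta_1+\sum_{a=2}^q\beta_ae^{-\gamma_a}\frac{v_1}{v_a}\Bigr)\mathrm dv_1 .$$

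Thus $R$ is algebraic over $\mathbb C(v_1)$. Take the normalized trace from $\mathbb C(v_1,\dots,v_q,R)$ to $\mathbb C(v_1)$, which commutes with $d/dv_1$. For $a\ge2$ the trace of $1/v_a$ is zero, since $v_1^2+\gamma_a$ is not a square in $\mathbb C(v_1)$. We obtain a rational function $R_0$ with

$$R_0'(t)-2tR_0(t)=\beta_1\ne0 .$$

A pole of $R_0$ would give a pole of the left side, so $R_0$ is a polynomial. The left side is then zero or has positive degree, a contradiction. □

## 4. Coincidences of affine functions at generic nodes

In this section $F\subset K$ are fields of characteristic zero, and $\mathbf x_0,\dots,\mathbf x_n\in K^d$ are nodes whose $d(n+1)$ coordinates are algebraically independent over $F$. We write $D=d+1$.

An affine function $u(\mathbf x)=\mathbf w\cdot\mathbf x+b$ over $K$ is *proper* if $\mathbf w\ne\mathbf 0$, and *degenerate* otherwise. A member $u$ of a set $P$ of functions *has a partner* at a point if another member of $P$ takes the same value there.

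The first two lemmas limit the number of partners. The vectors $z_u$ in the next proof resemble a linear locally decodable code with two queries. The exponential bound for such codes [6] suggested the statement.

**Lemma 3.** *Let $t_0,\dots,t_n\in K$ be algebraically independent over $\mathbb Q$. Let $P\subset K[t]$ be a nonempty finite set of polynomials of degree at most $d$. If each member of $P$ has a partner at $\delta$ or more of the points $t_i$, then $|P|\ge2^{\delta/D}$.*

**Proof.** Choose derivations $\partial_0,\dots,\partial_n$ of $K$ with $\partial_it_i=1$ and $\partial_jt_i=0$ for $j\ne i$. Let them act on the coefficients of polynomials, and put

$$z_u=(\partial_0u,\dots,\partial_nu)\in K[t]^{n+1}\qquad(u\in P).$$

Suppose that $u-v$ has a zero of order $\mu\ge1$ at $t_i$. The product rule shows that

$$\operatorname{ord}_{t_i}\partial_i(u-v)=\mu-1,\qquad \operatorname{ord}_{t_i}\partial_j(u-v)\ge\mu\quad(j\ne i). \tag{6}$$

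Let $M_r$ be the matrix $(z_u^\alpha)$, with rows indexed by $u\in P$ and columns by the multi-indices $\alpha$ with $|\alpha|\le r$. Let $h_r$ be its rank over $K(t)$, and put $h_{-1}=0$. Then $h_0=1$ and $h_r\le|P|$. Define

$$S_r=\sum_{a=0}^r a\,(h_a-h_{a-1}).$$

Choose a nonsingular submatrix $Y_r$ of $M_r$ of order $h_r$, with $h_a-h_{a-1}$ columns satisfying $|\alpha|=a$ for each $a\le r$. Let $B_r\subset P$ be its set of rows. Let $Y_{r,i}$ be obtained from $Y_r$ by setting $t=t_i$ and deleting the columns with $\alpha_i>0$. Put $\rho_{r,i}=h_r-\operatorname{rank}Y_{r,i}$.

The polynomial $\det Y_r$ has degree at most $dS_r$, and its order at $t_i$ is at least the corank of $Y_r(t_i)$. A column $\alpha$ is deleted for at most $|\alpha|$ indices $i$. Hence

$$\sum_{i=0}^n\rho_{r,i}\le DS_r. \tag{7}$$

Now fix $i$ and $r\ge1$. Let $P_i$ be the set of members with a partner at $t_i$. For each $u\in P_i$, choose a partner $v$ and append to $M_r$ the row

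$$\frac{\text{row}_u-\text{row}_v}{\partial_i(u-v)}.$$

The rank over $K(t)$ is still $h_r$. Keep only two groups of columns:

- the monomials $z^\alpha$ with $\alpha_i=0$ and $|\alpha|\le r$;
- the monomials $z_iz^\alpha$ with $\alpha_i=0$ and $|\alpha|\le r-1$.

By (6), the new rows are regular at $t_i$. Their values there are $0$ in the first group and $z_u^\alpha(t_i)$ in the second. So the matrix is block triangular at $t=t_i$. One diagonal block contains $Y_{r,i}$, and the other contains the rows $B_{r-1}\cap P_i$ of $Y_{r-1,i}$. Setting $t=t_i$ cannot increase the rank, and therefore

$$h_r\ge(h_r-\rho_{r,i})+(|B_{r-1}\cap P_i|-\rho_{r-1,i}).$$

Summing over $i$ and using (7), we obtain

$$\delta\,h_{r-1}\le D\,(S_r+S_{r-1})\qquad(r\ge1). \tag{8}$$

Consider the polynomial $H(\xi)=\sum_a(h_a-h_{a-1})\xi^a$, which satisfies $H(0)=1$ and $H(1)\le|P|$. For $0<\xi<1$,

$$\sum_{r\ge0}h_r\xi^r=\frac{H(\xi)}{1-\xi},\qquad \sum_{r\ge0}S_r\xi^r=\frac{\xi H'(\xi)}{1-\xi}.$$

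Multiplying (8) by $\xi^r$ and summing gives $\delta H(\xi)\le D(1+\xi)H'(\xi)$. Integration of $H'/H$ over $[0,1]$ yields $H(1)\ge2^{\delta/D}$. □

**Lemma 4.** *Every nonempty finite set $P$ of affine functions on $K^d$ has a member with partners at no more than $\kappa\log_2|P|$ nodes.*

**Proof.** For $d=1$ this is Lemma 3. In general, put

$$e(P)=\sum_{i=0}^n\bigl(|P|-|P(\mathbf x_i)|\bigr),$$

where $P(\mathbf x_i)$ is the set of values at $\mathbf x_i$. At most $2(|P|-|P(\mathbf x_i)|)$ members have a partner at $\mathbf x_i$. By averaging, it is enough to prove

$$e(P)\le D\,|P|\log_2|P|. \tag{9}$$

We use induction on $|P|$, the case $|P|=1$ being trivial.

Consider unknown vectors $\mathbf y_u\in K^{D}$, $u\in P$, subject to

$$(\mathbf y_u-\mathbf y_v)\cdot(1,\mathbf x_i)=0\qquad\text{whenever }u(\mathbf x_i)=v(\mathbf x_i).$$

The solutions with all $\mathbf y_u$ equal form a space of dimension $D$. The coefficient vectors of the members of $P$ give a further solution.

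Let $t_i$ be the first coordinate of $\mathbf x_i$, and replace $\mathbf x_i$ by $(t_i,t_i^2,\dots,t_i^d)$ in the matrix of this system. Its minors are integer polynomials in the coordinates of the nodes, so those that were zero vanish identically. Hence the rank does not increase. We obtain polynomials $p_u$ of degree at most $d$, not all equal, such that

$$u(\mathbf x_i)=v(\mathbf x_i)\quad\Longrightarrow\quad p_u(t_i)=p_v(t_i).$$

Let $p_1,\dots,p_q$ be the distinct polynomials. Let $P_1,\dots,P_q$ be the corresponding classes of $P$, numbered so that their sizes satisfy $\nu_1\ge\dots\ge\nu_q$. Let $\delta_a$ count the indices $i$ for which $p_a(t_i)=p_b(t_i)$ for some $b<a$. Classes whose polynomials differ at $t_i$ have disjoint sets of values at $\mathbf x_i$, so

$$e(P)\le\sum_a e(P_a)+\sum_a\delta_a\nu_a .$$

The sum $\delta_1+\dots+\delta_a$ is the quantity $e$ for the set $\{p_1,\dots,p_a\}$ and the points $t_i$. Removing a polynomial lowers this quantity by the number of points at which it has a partner. Repeated use of Lemma 3 thus gives $\delta_1+\dots+\delta_a\le D\log_2a!$. Summation by parts and the inequality $a\nu_a\le|P|$ yield

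$$\sum_a\delta_a\nu_a\le D\sum_a\nu_a\log_2a\le D\sum_a\nu_a\log_2\frac{|P|}{\nu_a}.$$

Since $q\ge2$, the induction hypothesis applies to every $P_a$, and (9) follows. □

The next two lemmas limit how often one evaluation can be reused, possibly at different nodes.

**Lemma 5.** *Let $F_1\subset K$ be generated over $F$ by $\tau$ elements, and let $q\ge1$. There is a set $Z$ of at most $q\tau$ indices such that the coordinates of any $q$ or fewer nodes outside $Z$ are algebraically independent over $F_2=F_1(\mathbf x_i:i\in Z)$.*

**Proof.** For a set $Z$ of indices, consider the nonnegative integer

$$d\,(n+1-|Z|)-\operatorname{trdeg}\bigl(F_1(\mathbf x_0,\dots,\mathbf x_n)\,/\,F_1(\mathbf x_i:i\in Z)\bigr).$$

It is at most $\tau$ when $Z$ is empty. If the conclusion fails for $Z$, add the offending nodes to $Z$. This lowers the integer by at least one, so the process stops within $\tau$ steps. □

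**Lemma 6.** *Let $u_1,\dots,u_k$ be proper affine functions, distinct up to sign. The values $u_a(\mathbf x_i)$ include at least*

$$k(n+1)-\binom k2-12D^2k^{3/2}$$

*elements of $K\setminus F$ that are distinct up to sign.*

**Proof.** Arrange the values in a table with cells $(a,i)$. Two different cells *coincide* if their values are equal up to sign. We shall delete cells until no coincidence and no value in $F$ is left.

*Step 1: two rows.* For any $a,b$, possibly equal, at most $4D$ cells of row $a$ have a value in $F$ or coincide with a cell of row $b$.

To see this, apply Lemma 5 with $q=2$ to the field generated by the coefficients of $u_a$ and $u_b$. If $i\notin Z$, then $u_a(\mathbf x_i)\notin F_2$. Moreover, an equation $u_a(\mathbf x_i)=\pm u_b(\mathbf x_j)$ forces $j=i$ and $u_a=\pm u_b$, so the two cells are the same.

*Step 2: reference rows.* Given a set $B$ of rows, call a cell *anchored* if its value occurs, up to sign, in a row of $B$. Define

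$$\psi(B)=\sum_{a=1}^k\min\bigl(D,\ \text{number of anchored cells in row }a\bigr).$$

Start with $B$ empty, and add rows one at a time as long as some row increases $\psi$ by at least $D\sqrt k$. Since $\psi\le Dk$, the final set has $|B|\le\sqrt k$. Call a row *full* if it now has at least $D$ anchored cells.

*Step 3: rows that are not full.* In each such row, delete the anchored cells, the cells with value in $F$, and the cells that coincide with another cell of the same row. By Step 1, these are at most $5D$ cells per row.

Next delete the remaining cells of these rows that coincide with any cell of another row $b$ of the original table. For a fixed $b$, they lie in fewer than $D\sqrt k$ rows, since otherwise $b$ could be added to $B$. By Step 1, this deletes at most $4D^2k^{3/2}$ cells in all. The surviving cells of these rows coincide with no other cell.

*Step 4: full rows.* Apply Lemma 5 to the field generated by the coefficients of the rows in $B$, with $q=4D+2\le5D$. We obtain $F_2$ and $Z$, with $|Z|\le5D^2\sqrt k$.

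An affine function is determined by its values at $D$ of our nodes. For a full row $a$, the coefficients of $u_a$ therefore lie in a field generated over $F_2$ by at most $2D$ nodes outside $Z$. Let $J_a$ be a smallest set of indices of such nodes. Delete the cells $(a,i)$ with $i\in Z\cup J_a$. These are at most $5D^2\sqrt k+2D$ cells per row, and the surviving values are outside $F_2$.

Suppose that two surviving cells $(a,i)$ and $(b,j)$ coincide. The coordinates of the nodes indexed by $J_a\cup J_b\cup\{i,j\}$ are independent variables over $F_2$. As a rational function of them, $u_a(\mathbf x_i)$ depends on node $i$, because $u_a$ is proper. It also depends on every node of $J_a$, because some coefficient of $u_a$ does and no coefficient involves $\mathbf x_i$. It depends on no other node. The same applies to $u_b(\mathbf x_j)$, so

$$J_a\cup\{i\}=J_b\cup\{j\}.$$

If $i=j$, then $u_a=\pm u_b$ and the cells are the same. Hence $i\ne j$, and

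$$J_b\setminus J_a=\{i\},\qquad J_a\setminus J_b=\{j\}.$$

In particular $a\ne b$, and the two rows determine the two cells. Deleting at most $\binom k2$ further cells removes all remaining coincidences.

Altogether we have deleted at most $\binom k2+9D^2k^{3/2}+5Dk\le\binom k2+12D^2k^{3/2}$ cells. □

The two estimates combine as follows.

**Theorem 2.** *Let $Q\subset K$ have at most $s$ elements, and call the elements of $F\cup Q\cup(-Q)$ known. Let $P=-P$ be a set of at most $2m$ affine functions such that*

(i) *$P$ contains at least $n$ pairs $\pm u$ of proper functions;*

(ii) *if $u\in P$ and $u(\mathbf x_i)$ is not known, then $u$ has a partner at $\mathbf x_i$.*

*Then (3) holds. If $Q$ is empty, then $m\ge2^{(n-d)/\kappa-1}$.*

**Proof.** Put $\lambda=\kappa\log_2(2m)$ and $L=n+1-\lambda$. Discard the degenerate members of $P$ whose value is known. This preserves the hypotheses. Every remaining degenerate member has a partner at every node.

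If $L<1$, then (3) is trivial. Otherwise put $k=\lfloor L\rfloor\le n$. By Lemma 4, we can select a member with partners at no more than $\lambda$ nodes. Remove it and its negative, and repeat the selection in the remaining set. Stop when $k$ proper functions have been selected, which is possible by (i). Consider the table of their $k(n+1)$ values.

A selected degenerate function has, at $L$ or more nodes, a partner that was removed before it. Such a partner is proper. So the value of the degenerate function occurs, up to sign, in at least $L$ cells of the table. It follows that at most $k(n+1)/L\le n+1$ degenerate functions were selected.

Let $y$ be an unknown value in column $i$ of the table, and let $v$ be the first selected function with $v(\mathbf x_i)=\pm y$. By (ii), $v$ has a partner at $\mathbf x_i$. By the choice of $v$, this partner was still present when $v$ was selected. For each proper $v$ this happens at no more than $\lambda$ nodes, while each degenerate $v$ has only one value. Thus the table has at most $k\lambda+n+1$ unknown values, up to sign.

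All its other values outside $F$ belong to $Q\cup(-Q)$. By Lemma 6,

$$s\ge kL-\binom k2-(n+1)-12D^2k^{3/2}.$$

Since $kL-\binom k2=\frac12\bigl(L^2-(L-k)^2+k\bigr)\ge\frac12L^2$, we obtain (3).

Finally, let $Q$ be empty and $L>0$. A member given by Lemma 4 is then proper, and takes values in $F$ at $L$ or more nodes. Lemma 5, applied to its coefficients with $q=1$, shows that there are at most $D$ such nodes. Hence $L\le d+1$ in all cases, which is the last assertion. □

## 5. Lower bounds for exact neural interpolants

**Theorem 3.** *Suppose that a closed formula with $s$ evaluations of $\Phi$ interpolates with $m$ neurons on a nonempty open set of data (1). Then $m\ge n+1$ and*

$$s\ \ge\ \tfrac12\bigl(n+1-\kappa\log_2(2m)\bigr)_+^2-13(d+1)^2(n+1)^{3/2}.$$

*If $s=0$, then $m\ge2^{(n-d)/\kappa-1}$.*

**Proof.** Let $K$ be the field of the formula, let $Q$ be its set of arguments, and take $F=\mathbb C$. The coordinates of the nodes, viewed as functions on $U$, are algebraically independent over $\mathbb C$.

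Regard each $\mathbf w_j\cdot\mathbf x+b_j$ as an affine function over $K$. Write $\Phi=\frac12+E$, collect the functions that agree up to sign, and drop the zero terms. This gives

$$f_i=c_0+\sum_{u\in P_0}c_u\,E(u(\mathbf x_i))\qquad(i=0,\dots,n), \tag{10}$$

where $c_0\in K$, $c_u\in K\setminus\{0\}$, and $P_0$ consists of at most $m$ nonzero affine functions, distinct up to sign. We check the hypotheses of Theorem 2 for $P=P_0\cup(-P_0)$.

*Condition (ii).* Fix $u\in P_0$ and $i$. Append to the formula the evaluations at $v(\mathbf x_i)$ for all other $v\in P_0$. By (10), the new field contains $E(u(\mathbf x_i))$. By Lemma 2, $u(\mathbf x_i)$ is known or equals one of the $\pm v(\mathbf x_i)$. In the latter case $u$ has a partner in $P$. The same then holds for $-u$.

*Condition (i).* Now append to the original formula the evaluations at all the arguments $\mathbf w_j\cdot\mathbf x_i+b_j$. Let $G$ be the field generated over $\mathbb C$ by the results of all the evaluations. It is already generated by those whose argument is outside $\mathbb C$ and differs, up to sign, from all earlier arguments. By Lemma 2, each of these results is transcendental over the preceding field. They are therefore algebraically independent over $K_0$. Consequently $f_0,\dots,f_n$ are algebraically independent over $G$.

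It follows that $(f_0,\dots,f_n)$ is not a linear combination, over any larger field, of $n$ or fewer vectors of $G^{n+1}$. Indeed, such vectors satisfy a common nontrivial linear equation over $G$. Applied to (2), this gives $m\ge n+1$.

In (10), the term $c_0$ and the degenerate functions contribute a multiple of $(1,\dots,1)$. So $P_0$ has at least $n$ proper members, and Theorem 2 completes the proof. □

Together with Theorem 1, this determines the orders of magnitude at both ends of the trade-off.

**Corollary 1.** *Fix $d$, and let $m_n\ge n+1$ satisfy $\log m_n=o(n)$. For the Gaussian sigmoid, the least number of evaluations in a closed formula that interpolates with at most $m_n$ neurons is $(\frac12+o(1))n^2$. If $m_n$ is bounded by a polynomial in $n$, it is $\frac12n^2+O(n^{3/2})$.*

**Corollary 2.** *For the Gaussian sigmoid, the least number $m$ of neurons with which a closed formula without evaluations interpolates satisfies*

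$$2^{(n-d)/\kappa-1}\le m\le(n+1)2^{\lceil n/d\rceil}.$$

*In particular, for $d=1$, an exact interpolant whose weights are elementary functions of the data on an open set has at least $2^{(n-3)/2}$ neurons.*

The restriction on the operations can be removed if the procedure knows $\sigma$ only through its values. For $\varepsilon>0$, let $\mathscr S_\varepsilon$ be the class of continuous, strictly increasing sigmoids with $\sigma(-t)=1-\sigma(t)$ and $\sup|\sigma-\Phi|<\varepsilon$.

**Theorem 4.** *Let $\varepsilon>0$, and let the coordinates of the data (1) be algebraically independent over $\mathbb Q$, as they are for almost all data. Consider a deterministic procedure that may perform arbitrary computations and asks adaptively for at most $s$ values of $\sigma$. If it returns an exact interpolant with at most $m$ neurons for every $\sigma\in\mathscr S_\varepsilon$, then (3) holds.*

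**Proof.** Let $\sigma\in\mathscr S_\varepsilon$ and $a\ne0$. We can move $\sigma(a)$ through a small interval, within the class, without changing $\sigma$ on a given finite set that avoids $\pm a$. It suffices to compose $\sigma$ with an odd increasing homeomorphism that differs from the identity only near $\pm a$.

Let $Q$ be the set of nonzero queries, taken up to sign. By the preceding remark, we can answer the queries one at a time, consistently with a member $\sigma$ of the class, so that the numbers $\sigma(v)$, $v\in Q$, are algebraically independent over $\mathbb Q(f_0,\dots,f_n)$. Write the resulting interpolation equations in the form (10), now with $E=\sigma-\frac12$.

The procedure returns the same weights for every member of the class that gives these answers. Hence, if $a\notin\{0\}\cup Q\cup(-Q)$, the total coefficient of $E(a)$ in each equation (10) is zero. This proves condition (ii) of Theorem 2, with $F=\mathbb Q$ and $K=\mathbb R$.

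It also shows that (10) remains true when every such $E(a)$ is replaced by zero. Thus $(f_0,\dots,f_n)$ is a combination of $(1,\dots,1)$ and of one vector for each proper member of $P_0$. These vectors have entries in $\mathbb Q(\sigma(v):v\in Q)$, over which the $f_i$ are algebraically independent. Condition (i) follows as in Theorem 3. □

For given data and small $\varepsilon$, the construction of Theorem 1(a) works throughout $\mathscr S_\varepsilon$ with a single value of $A$. So the constant $1/2$ is sharp in Theorem 4 as well.

## 6. Conclusions

An ai-net reaches any positive tolerance with $n+1$ neurons and no data-dependent evaluation of the activation function. For the Gaussian sigmoid, this cannot be improved to zero error. In a fixed dimension, a closed formula that is exact on an open set of data and has $2^{o(n)}$ neurons needs asymptotically as many evaluations as there are entries in half of the interpolation matrix. Formulas without evaluations exist, but they need exponentially many neurons. These statements concern exact interpolation and place no restriction on computation to a finite precision.

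Three questions remain open. The exponential base in Corollary 2 is only located between $\sqrt2$ and $2$ for $d=1$. We do not know whether (3) is sharp when $\log m$ is proportional to $n$. It would also be of interest to characterize the analytic sigmoids that, like the logistic function, allow polynomially many neurons and $o(n^2)$ evaluations.
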